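# A SHORT PROOF OF THE CHARACTERIZATION THEOREM FOR DISCRETE BEST MONOTONIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demetriou's characterization theorem concerns the best monotonic approximation to $n$ data under a separable strictly convex objective function. It states that if two adjacent components fail to increase strictly when only some of the monotonicity conditions are imposed, then they are equal when all the conditions are imposed. We prove it by moving the two approximations toward each other on a single interval of indices. The only tool is the definition of strict convexity.

## 1. INTRODUCTION

Let $\phi_1,\phi_2,\dots,\phi_n$ be real data. For $I\subseteq\{1,2,\dots,n-1\}$, denote by $S_I$ the set of $\mathbf y\in\mathbb R^n$ such that

$$y_i\le y_{i+1},\qquad i\in I, \tag{1.1}$$

and write $S$ for this set when all $n-1$ conditions are present. We consider objective functions

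$$\Phi(\mathbf y)=\sum_{i=1}^n h_i(y_i), \tag{1.2}$$

where every $h_i:\mathbb R\to\mathbb R$ is strictly convex, but need not be differentiable. A minimizer $\mathbf y^*$ of $\Phi$ on $S$ is called a best monotonically increasing approximation.

Demetriou [5] takes $h_i(t)=h(\phi_i-t)$, where $h$ is continuous and strictly convex, is least at $0$, and tends to infinity in both directions. He proves that if $\hat{\mathbf y}$ minimizes $\Phi$ on any $S_I$, then $\hat y_j\ge\hat y_{j+1}$ implies $y^*_j=y^*_{j+1}$ [5, Theorem 2]. This justifies the pooling of adjacent violators, a method that goes back to [2] and is treated for separable convex objective functions in [1, 4].

The proof in [5] passes through three lemmas. The first splits the problem at a jump of $\mathbf y^*$. The second compares the numbers $\eta_{st}$ that minimize $\sum_{i=s}^t h_i(\eta)$. The third compares $\hat{\mathbf y}$ with $\mathbf y^*$, first at the endpoints and then, through several cases, at a jump.

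The shortest route from other work that we know uses the optimality conditions of Mösching and Dümbgen [6, Proposition 4.2], which also cover some nonconvex objective functions. Applied to both problems in Demetriou's setting, they give $\hat y_j\le\eta_{sj}\le y^*_j$ for a suitable $s$ whenever $y^*_j<y^*_{j+1}$. To obtain these conditions, one perturbs a solution on an interval where it is constant, proves a mean value property of the $\eta_{st}$ [6, Proposition 4.1], and combines the two by dividing a general interval into constant pieces.

Our aim is to show that none of this structure is needed. We choose an interval by comparing $\hat{\mathbf y}$ with $\mathbf y^*$ directly, and perturb both vectors on it at once. The argument uses no best constants, division into constant pieces, multipliers or induction. It is the same whether or not $j\in I$.

The device of moving two points toward each other by equal steps is not new. It is standard for the $L^\natural$-convex functions of discrete convex analysis [7, Chapter 7]. For least squares, Baraud [3, proof of Theorem 2] perturbs one monotonic vector along the sign of its difference from another. The contribution here is the choice of interval that makes this device prove Demetriou's theorem, in which the two vectors obey different constraints.

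Section 2 gives the proof. It then recovers the first and third lemmas of [5] as by-products, and derives the pooling procedure.

## 2. THE EQUAL COMPONENTS OF THE BEST APPROXIMATION

Under the assumptions of [5], $\Phi$ is continuous and strictly convex, and tends to infinity with $\|\mathbf y\|$. Hence it has exactly one minimizer on each of the nonempty closed convex sets $S_I$. For general strictly convex $h_i$, the theorem below applies whenever the two minimizers exist.

If $g:\mathbb R\to\mathbb R$ is strictly convex, then

$$g(a+\varepsilon)+g(b-\varepsilon)<g(a)+g(b),\qquad 0<\varepsilon<b-a. \tag{2.1}$$

Indeed, with $\theta=\varepsilon/(b-a)$, the two terms on the left are less than $(1-\theta)g(a)+\theta g(b)$ and $\theta g(a)+(1-\theta)g(b)$, respectively.

**Theorem.** *Let $h_1,\dots,h_n:\mathbb R\to\mathbb R$ be strictly convex, let $I$ be any subset of $\{1,\dots,n-1\}$, and let $\mathbf y^*$ and $\hat{\mathbf y}$ minimize (1.2) on $S$ and on $S_I$, respectively. If $1\le j\le n-1$ and $y^*_j<y^*_{j+1}$, then*

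$$\hat y_j\le y^*_j<y^*_{j+1}\le\hat y_{j+1}. \tag{2.2}$$

*Consequently, $\hat y_j\ge\hat y_{j+1}$ implies $y^*_j=y^*_{j+1}$.*

*Proof.* Let $y^*_j<y^*_{j+1}$, and suppose that $\hat y_j>y^*_j$. Let $[s,j]$ be the longest interval of indices ending at $j$ on which $\hat y_i>y^*_i$. Let $\mathbf e$ be the vector that is $1$ on this interval and $0$ elsewhere.

For small $\varepsilon>0$ we have $\mathbf y^*+\varepsilon\mathbf e\in S$ and $\hat{\mathbf y}-\varepsilon\mathbf e\in S_I$. Indeed, raising the interval can break only the condition $y_j\le y_{j+1}$, which $\mathbf y^*$ satisfies strictly. Lowering it can break only the condition $y_{s-1}\le y_s$ (when $s>1$), which $\hat{\mathbf y}$ satisfies strictly, because the choice of $s$ gives

$$\hat y_{s-1}\le y^*_{s-1}\le y^*_s<\hat y_s .$$

But for small $\varepsilon>0$, summing (2.1) over $i\in[s,j]$ with $g=h_i$, $a=y^*_i$ and $b=\hat y_i$ yields

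$$\Phi(\mathbf y^*+\varepsilon\mathbf e)+\Phi(\hat{\mathbf y}-\varepsilon\mathbf e)<\Phi(\mathbf y^*)+\Phi(\hat{\mathbf y}).$$

So one of the two minimizers has been improved, which is impossible. Thus $\hat y_j\le y^*_j$.

The inequality $y^*_{j+1}\le\hat y_{j+1}$ is the same assertion after the change of variables $(y_1,\dots,y_n)\mapsto(-y_n,\dots,-y_1)$, which preserves $S$ and the form of (1.1) and (1.2). This proves (2.2). The last statement follows because $y^*_j\le y^*_{j+1}$ always holds. $\square$

Taking $h_i(t)=h(\phi_i-t)$ gives Theorem 2 of [5] in full. The remaining remarks are made in that setting.

The inequalities (2.2) are the second part of [5, Lemma 3]. Its first part, $\hat y_n\le y^*_n$ and $\hat y_1\ge y^*_1$, follows from the same argument with $j=n$, where raising the interval breaks no condition, and from the same change of variables. Further, suppose that $y^*_j<y^*_{j+1}$ and that $I$ omits only $j$. Then (2.2) shows that $\hat{\mathbf y}\in S$, so $\hat{\mathbf y}=\mathbf y^*$. Hence the calculation separates at $j$, which is [5, Lemma 1].

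Finally, we derive the pooling procedure. The conditions in $I$ link the indices $1,\dots,n$ into intervals, which we call blocks, and the minimization on $S_I$ is carried out on each block independently. Suppose that $\hat{\mathbf y}$ is constant on every block, as it is when $I$ is empty and $\hat{\mathbf y}=\boldsymbol\phi$. If $\hat{\mathbf y}\in S$, then $\hat{\mathbf y}=\mathbf y^*$. Otherwise there are adjacent blocks $[s,j]$ and $[j+1,t]$ with $\hat y_j>\hat y_{j+1}$, so that $\hat y_s\ge\hat y_{s+1}\ge\dots\ge\hat y_t$. The theorem, applied to $\phi_s,\dots,\phi_t$ alone, shows that the best monotonically increasing approximation to these data is constant. Therefore adding $j$ to $I$ replaces $\hat y_s,\dots,\hat y_t$ by $\eta_{st}$ and changes nothing else. The new minimizer is again constant on every block, so $\mathbf y^*$ is reached after at most $n-1$ such steps.
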